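# Optimal Dependence on Linear Rank-Width in Quantum Circuit Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FeynmanDD computes an amplitude of an $L$-gate circuit over $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$ in time $2^w\operatorname{poly}(L)$, given an ordering of width $w$ of the circuit's variable graph. Cheng et al. extended this bound to arbitrary single-qubit gates at the price of tripling the width, and left fSim gates untreated. We determine how far these bounds can be improved. The factor three is necessary: there are circuits of linear rank-width at most $w+O(1)$ whose expansion into Hadamard and diagonal gates has rank-width at least $3w-1$. Under the strong exponential time hypothesis (SETH), no other algorithm avoids this loss. Adding a single-qubit gate with algebraic entries to $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$ leaves the optimal base at $2$ if the gate is diagonal or has entries of equal modulus, and raises it to $8$ otherwise. We then replace CZ by a controlled phase of order $r\ge3$, applied at most once to each pair of variables. Under SETH, the optimal dependence on $w$ becomes $2^{(1+o(1))w^k/k!}$ if $r=2^k$, and $m^{(1+o(1))2^w}$ if $r$ has odd part $m>1$. For $\mathrm{fSim}(\pi/2,\pi/6)$ it is $3^{(1+o(1))2^w}$. For these controlled phases, the same growth holds unconditionally for the worst-case size of FeynmanDD under its best variable ordering.

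## Introduction

Quantum devices and compilers are checked against exact classical simulators, so it matters which features of a circuit make simulation expensive. For tensor-network contraction, the relevant feature is treewidth [3]. That bound depends on where the one- and two-qubit gates are placed, and holds whichever gates they are.

A second family of bounds measures a cut by its binary rank. Cut-rank describes the entanglement of graph states [4,5], and linear rank-width bounds their decision diagrams [6]. Cheng, Wang, Deng, Chen and Ji [1] applied this idea to the FeynmanDD simulator [2]. For circuits over $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$, they obtained time $2^w\operatorname{poly}(L)$ from an ordering of width $w$. Later work replaced linear rank-width by rank-width [7,8], combined it with stabilizer decompositions [7,9], and placed it in a common framework with treewidth [10].

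The rank-width bounds need every interaction between two variables to be a sign. Other gates are first expanded, and the width is measured afterwards [7]. Theorem 5 of [1] shows that expanding arbitrary single-qubit gates at most triples the width, which gives time $8^w\operatorname{poly}(L)$. For fSim gates, [1] gives no bound. The best lower bound we know in either setting is $2^{(1-o(1))w}$, inherited from the SETH bound of Huang, Newman and Szegedy for circuits on $w$ qubits [11]. This leaves a question: *Is the loss outside the Hadamard–CZ setting caused by the analysis, or is it the true cost of the gates?*

We show that it is the true cost. Table 1 gives the optimal dependence on $w$ in each case. The lower bounds already hold for deciding whether an amplitude is zero, so they also cover multiplicative approximation.

| Two-qubit gate | Single-qubit gates | Optimal dependence on $w$ |
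|---|---|---|
| CZ | each is diagonal or has entries of equal modulus | $2^w$ (from [1,11]) |
| CZ | any other set | $8^w$ |
| controlled phase of order $2^k$, $k\ge2$ | any | $2^{w^k/k!}$ |
| controlled phase whose order has odd part $m>1$ | any | $m^{2^w}$ |

**Table 1.** Cost of computing an amplitude under SETH, up to a factor $1+o(1)$ in the exponent. The gate sets are finite, have algebraic entries, and contain the basic gates listed in Theorems 4 and 5. In the last two rows, each pair of variables receives at most one controlled phase.

The main construction is a small gadget that carries three qubits across a cut of rank one. One qubit crosses through CZ gates, one along a wire running forward in time, and one along a wire running backward. With this gadget, every circuit on $3w$ qubits can be rewritten with linear rank-width at most $w+O(1)$.

The closest lower bounds concern graph problems. Bergougnoux, Korhonen and Nederlof [12] showed that Independent Set needs time $2^{\Omega(w^2)}$ at linear rank-width $w$ under the exponential time hypothesis. Liu and Meng [13] obtained such bounds for domination problems. These results fix the order of the exponent, while ours also fix its leading constant. For controlled phases we use the same universal cut as [12], which goes back to [14]. A separate dichotomy [15] distinguishes tractable from hard gate sets for exact amplitudes. Our theorems give the dependence on width for gate sets on the hard side.

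## Results

### Amplitudes and variable graphs

We consider the amplitude $\langle0|C|0\rangle$ of a circuit $C$ with $L$ gates. Its path sum has one Boolean variable for each wire segment between two non-diagonal gates. The *variable graph* $G_C$ joins two variables if they share a gate. The *width* of an ordering of $G_C$ is the largest binary rank of a cut between a prefix and its complement. The linear rank-width $\operatorname{lrw}(G_C)$ is the minimum width, and it is at least the rank-width $\operatorname{rw}(G_C)$. Methods gives the full definitions.

A single-qubit gate is *balanced* if all its entries have modulus $1/\sqrt2$. We call it *unbalanced* if it is neither diagonal nor balanced. For example, $\mathrm{HTH}$ is unbalanced, as is almost every unitary.

### The threefold increase in width is necessary

The first theorem shows that the factor three in [1] is optimal. Neither a new ordering, a branching decomposition, nor a different expansion of the gate can reduce it.

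**Theorem 1.** *There is an absolute constant $c$ such that the following holds for every unbalanced $U$ and every $w\ge1$. There is a circuit $C$ over $\{\mathrm H,\mathrm T,\mathrm{CZ},U\}$ with $O(w^2)$ gates and $\operatorname{lrw}(G_C)\le w+c$ with this property. If $C'$ is obtained by replacing each $U$ by any equal product of Hadamard and diagonal single-qubit gates, then*
$$\operatorname{rw}(G_{C'})\ge3w-1 .$$
*The BDD for the quadratic part of $C'$ has at least $2^{3w-1}$ nodes under every ordering.*

The proof, in Supplementary Section 2.2, routes the rows of a $3w\times3w$ grid through the gadget, three rows at a time.

The circuit applies $U$ to some qubits while others are idle, and this feature is needed. Call a circuit *layered* if its non-diagonal gates form layers, each acting once on every qubit, with only diagonal gates between the layers.

**Proposition 2.** *Let $C$ be a layered circuit of single-qubit gates and CZ gates. Let $C'$ be its expansion in Theorem 5 of [1], which subdivides each edge that comes from a single-qubit gate. Every ordering of $G_C$ of width $w$ extends efficiently to an ordering of $G_{C'}$ of width at most $5w/2+2$.*

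The proof is in Supplementary Section 1.3. We do not claim that the constant $5/2$ is optimal.

### A dichotomy for single-qubit gates

Theorem 1 concerns one simulation method. To bound all methods, we compress arbitrary circuits into small width.

**Theorem 3.** *Fix an unbalanced $U$. From a circuit $B$ on $3w$ qubits over $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$, one can construct in polynomial time a circuit $C$ over $\{\mathrm H,\mathrm T,\mathrm{CZ},U\}$ and an ordering of $G_C$ of width at most $w+O(1)$, such that*
$$\langle0|C|0\rangle=\kappa\,\langle0|B|0\rangle$$
*for an explicit $\kappa\neq0$. All the $U$ gates in $C$ act in parallel.*

It follows that the base of the exponential can take only two values.

**Theorem 4.** *Let $\mathcal S$ be a finite set of single-qubit gates with algebraic entries that contains $\mathrm H$ and $\mathrm T$. Set $c_{\mathcal S}=8$ if $\mathcal S$ contains an unbalanced gate, and $c_{\mathcal S}=2$ otherwise. Consider circuits over $\mathcal S\cup\{\mathrm{CZ}\}$, given with an ordering of width $w$.*

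*(a) The amplitude can be computed in time $c_{\mathcal S}^{\,w}\operatorname{poly}(L)$.*

*(b) Under SETH, for every $\varepsilon>0$, no algorithm decides whether the amplitude is zero in time $(c_{\mathcal S}-\varepsilon)^w\operatorname{poly}(L)$.*

Part (a) is essentially due to [1], and part (b) for base $2$ follows from [11]. The new statement is part (b) for base $8$. It applies to unbalanced gates arbitrarily close to $\mathrm H$. The proofs are in Supplementary Sections 1.2 and 2.3.

### Controlled-phase and fSim gates

Let $\xi$ be a primitive $r$-th root of unity, and put $\mathrm R_\xi=\operatorname{diag}(1,\xi)$ and $\mathrm{CR}_\xi=\operatorname{diag}(1,1,1,\xi)$. A circuit is *simple* if no two $\mathrm{CR}_\xi$ gates act on the same pair of variables. Without such a condition, any graph could be encoded in the edge multiplicities of a complete graph, whose linear rank-width is one.

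Write $r=2^km$ with $m$ odd, and define
$$N_r(w)=m^{2^w-1}\prod_{j=1}^{k}2^{(k-j+1)\binom wj}.\tag{1}$$
For example, $N_2(w)=2^w$ and $N_4(w)=2^{w(w+3)/2}$.

**Theorem 5.** *Fix $r\ge3$, and let $\mathcal S$ be a finite set of single-qubit gates with algebraic entries that contains $\mathrm H$, $\mathrm Z$ and $\mathrm R_\xi$. Consider simple circuits over $\mathcal S\cup\{\mathrm{CR}_\xi\}$, given with an ordering of width $w$.*

*(a) The amplitude can be computed in time $4^wN_r(w)\operatorname{poly}(L)$.*

*(b) Under SETH, for every $\varepsilon>0$, no algorithm decides whether the amplitude is zero in time $N_r(w)^{1-\varepsilon}\operatorname{poly}(L)$. This holds even for IQP circuits $\mathrm H^{\otimes n}D\,\mathrm H^{\otimes n}$ with $D$ diagonal.*

The proofs are in Supplementary Sections 1.2 and 3. A cut of binary rank $w$ can transmit $N_r(w)$ distinct messages modulo $r$, and the reduction stores a truth assignment in such a message. When $m>1$, one extra unit of width would double the exponent. We therefore check the clauses inside the same $w$ dimensions, using only eight of the $2^w$ positions of the message as workspace.

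The gate $\mathrm{fSim}(\pi/2,\pi/6)$ of [16] acts by
$$|x,y\rangle\mapsto(-\mathrm i)^{x+y}\,\xi^{xy}\,|y,x\rangle,\qquad\xi=e^{5\pi\mathrm i/6}.$$
Let the variables follow the swap, as they do for iSWAP in [1]. The gate is then $\mathrm{CR}_\xi$ up to powers of $\mathrm R_\xi$. Since $\xi$ has order $12$, Theorem 5 gives the dependence $3^{(1+o(1))2^w}$.

### Worst-case size of FeynmanDD

For decision diagrams, no hypothesis is needed. For a graph $G$, let $f_G=\sum_{uv\in E(G)}x_ux_v \bmod r$. This is the phase polynomial of the IQP circuit with one $\mathrm{CR}_\xi$ gate for each edge.

**Theorem 6.** *Fix $r\ge2$. Under an ordering of $G$ of width $w$, the multi-terminal BDD for $f_G$ has at most $rN_r(w)$ nodes per level. For every $w\ge1$, there is a graph $G$ with $O(16^w)$ vertices and $\operatorname{lrw}(G)\le w$ for which it has at least $N_r(w)$ nodes under every ordering.*

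The proof is in Supplementary Section 4. For fSim, it gives $n$-qubit circuits of linear rank-width $O(\log n)$ whose diagrams all have size $2^{\Omega(n^{1/4})}$. Over $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$, logarithmic width guarantees polynomial size [1].

## Discussion

The treewidth bound is insensitive to the gates, but the linear rank-width bound depends on them sharply. Under SETH, the algorithm of [1] has the optimal base both for Clifford+T and for arbitrary single-qubit gates. Its single-exponential bound cannot be extended to any other controlled phase of finite order. Since rank-width is at most linear rank-width, the same lower bounds apply to algorithms based on branching decompositions. For controlled phases, they suggest measuring cuts modulo $r$, in the spirit of rank-width over other fields [17].

Our lower bounds concern worst-case circuits and exact or multiplicative evaluation. They do not address additive error, typical circuits or geometrically local circuits.

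Two questions remain. First, what is the optimal base for layered circuits with arbitrary single-qubit gates? Proposition 2 and Theorem 4 of [1] bound it by $2^{5/2}$. Second, can a circuit of width $w$ carry a $3w$-qubit computation with $|\kappa|$ bounded below? Our factor $\kappa$ is exponentially small, and removing this loss would extend the compression to additive error.

## Methods

### Path sums

Cut each wire at every non-diagonal single-qubit gate, and give each segment a Boolean variable. The first and last segments of each wire are fixed to zero. The remaining, *free* variables are the vertices of $G_C$.

A non-diagonal gate with free input $u$ and free output $v$ gives a *time edge* $u\to v$. A gate $\mathrm{CR}_\xi$ on two free variables gives a *phase edge*. For $\xi=-1$, repeated gates on the same two variables cancel in pairs, and $G_C$ is the variable graph of [1]. Up to an explicit scalar, the amplitude is
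$$\sum_x\ \prod_v\lambda_v(x_v)\prod_{\text{time }u\to v}U^{(uv)}_{x_vx_u}\prod_{\text{phase }uv}\xi^{x_ux_v}.\tag{2}$$
Here $U^{(uv)}$ is the gate on the time edge. The weights $\lambda_v$ collect all gates that involve just one free variable.

### Graph parameters and signatures

For a vertex set $P$ with complement $Q$, the *cut matrix* $M$ is the $P\times Q$ submatrix of the adjacency matrix. Its rank over $\mathbb F_2$ is the cut-rank $\rho_G(P)$. Moving one vertex across the cut changes $\rho_G$ by at most one. A rank decomposition is a subcubic tree whose leaves are the vertices, and its width is the largest cut-rank of a bipartition defined by a tree edge. The rank-width is the minimum such width.

The *signature* of an assignment $x\in\{0,1\}^P$ is $x^{\mathsf T}M\bmod r$. After substituting $x$ into $f_G$, the remaining function is determined by its signature and its constant term. Distinct signatures give distinct functions. If $P$ is a prefix of the variable ordering, they therefore lead to distinct nodes of the decision diagram.

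### Complexity assumptions

SETH states that for every $\delta>0$ there is a $d$ such that $d$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$ [18]. In Theorems 4 and 5, all numbers lie in a fixed number field and have $\operatorname{poly}(L)$ bits.

### Construction of the circuit families

**Networks.** Fix an unbalanced $U$. A *network* is a graph whose vertices are *early*, *late* or *idle*. The edges between early and late vertices must form a perfect matching of these two classes, and are called $U$-edges. Each vertex $v$ has a weight $e^{\pi\mathrm i\beta_vx_v/4}$ with $\beta_v\in\mathbb Z_8$. The *value* of the network is (2) with $\xi=-1$, where the $U$-edges are time edges from early to late and all other edges are phase edges.

Every network is the variable graph of a circuit. Take one qubit for each idle vertex and one for each $U$-edge, $n$ in total, and put
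$$C=\mathrm H^{\otimes n}\,D_2\,U_\star\,D_1\,\mathrm H^{\otimes n}.$$
The layer $U_\star$ applies $U$ to the qubits of the $U$-edges. The circuit $D_1$ applies the T and CZ gates for the weights and phase edges that involve no late vertex, and $D_2$ applies the rest. This is possible because no phase edge joins an early vertex to a late one. The amplitude is $2^{-n}$ times the value of the network.

A *check* is an idle vertex $z$ of weight $(-1)^{\gamma z}$. Summing over $z$ gives $2$ if its neighbours sum to $\gamma$ modulo two, and $0$ otherwise.

**The cable.** A *box* is a complete bipartite graph between triples $s=(s_0,s_1,s_2)$ and $t=(t_0,t_1,t_2)$. The vertices $s_0,t_0$ are idle, $s_1,t_2$ are early, and $t_1,s_2$ are late. Its $U$-edges are $s_1\to t_1$ and $t_2\to s_2$, which cross in opposite directions.

Let $e=(0,1,1)$. A *cable* from an idle triple $x$ to an idle triple $y$ consists of:

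- two boxes $(s,t)$ and $(s',t')$;
- weights $(-1)^{s_1+s_2+t_1+t_2}$;
- nine checks, which impose $s=x$, $t'=t+e$ and $s'=y+e$ over $\mathbb F_2$.

Its *near part* consists of $s$ and the three checks for $s=x$. The other fifteen new vertices form its *far part*. Put $x$ with the near part and $y$ with the far part. The only edges of the cable between the two sides are then those of the box $(s,t)$, and their matrix has rank one.

**Programs.** For $a,b\in\mathbb F_2^w$, let $\phi_a(b)\in\{0,1\}$ be the binary inner product $\langle a,b\rangle$, regarded as an integer. A *program* acts on a state $z:\mathbb F_2^w\to\mathbb Z_r$, initially zero, through a sequence of instructions of two kinds:

- $\mathsf{add}(a)$ chooses a bit $x$ and adds $x\phi_a$ to the state;
- $\mathsf{forbid}(b,j)$ rejects if the state has value $j$ at $b$.

The program *accepts* if some choice of bits is never rejected. Supplementary Section 3 turns programs into IQP circuits of width at most $w$.

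---

# Supplementary Information

## 1 Upper bounds

### 1.1 Counting signatures

Let $\Gamma_r(w)$ be the additive group of functions $\mathbb F_2^w\to\mathbb Z_r$ generated by the $\phi_a$. For $S\subseteq[w]$, write $b^S=\prod_{i\in S}b_i$. Let $\delta_c$ be the indicator function of the point $c$.

**Lemma S1.** *The group $\Gamma_r(w)$ has order $N_r(w)$. It contains $2^{|S|-1}b^S$ for every $S\ne\varnothing$, and $2^{w-1}\delta_c$ for every $c\ne0$. A cut of rank at most $w$ has at most $N_r(w)$ signatures.*

*Proof.* Identify $a$ with its support. The usual integer expansion of parity is
$$\phi_a(b)=\tfrac12\Bigl(1-\prod_{i\in a}(1-2b_i)\Bigr)=\sum_{\varnothing\ne S\subseteq a}(-2)^{|S|-1}b^S .$$
This system is unitriangular with respect to inclusion. Hence the functions $2^{|S|-1}b^S$ also generate $\Gamma_r(w)$. The monomials $b^S$ form a basis over $\mathbb Z_r$, so
$$|\Gamma_r(w)|=\prod_{S\ne\varnothing}\frac r{\gcd(r,2^{|S|-1})}=N_r(w).$$
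For $c\ne0$, orthogonality of characters gives $\sum_a(-1)^{\langle a,c\rangle}\phi_a=-2^{w-1}\delta_c$.

A cut matrix of binary rank at most $w$ can be written as $M_{uv}=\phi_{a_u}(b_v)$ for suitable $a_u,b_v\in\mathbb F_2^w$. The signature of $x$ is then determined by the element $\sum_ux_u\phi_{a_u}$ of $\Gamma_r(w)$. ∎

### 1.2 Proofs of Theorems 4(a) and 5(a)

The following lemma is from Supplementary Section 3.2 of [1]. We repeat the argument because it works for every $\xi$.

**Lemma S2.** *At most $2\rho_{G_C}(P)$ time edges cross the cut $(P,Q)$.*

*Proof.* List the time edges $u_i\to v_i$ from $P$ to $Q$ in the order of their gates. For $i<j$, the segment $u_i$ ends before the gate that creates $v_j$, so they are not adjacent. These edges thus form the diagonal of a unitriangular submatrix, and there are at most $\rho_{G_C}(P)$ of them. The same holds from $Q$ to $P$. ∎

For a single-qubit gate $U$, put $\tilde U_{yx}=\xi^{-xy}U_{yx}$. In (2), we may now give every edge the factor $\xi^{x_ux_v}$, and every time edge a further factor $\tilde U_{x_vx_u}$.

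Let $P$ be a prefix of the ordering. The *key* of an assignment to $P$ consists of its signature and its values on the endpoints in $P$ of the crossing time edges. By Lemmas S1 and S2, there are at most $4^wN_r(w)$ keys. For each key, store the sum, over assignments with that key, of the product of all factors inside $P$.

When a vertex is appended to $P$, the old key and the new bit determine both the new factors and the new key. Each step can therefore be carried out by sorting a list of at most twice the table size. The last table holds the sum (2). This proves Theorem 5(a), and for $r=2$ it gives the bound $8^w$.

For $\xi=-1$, unitarity gives
$$|\det\tilde U|=|U_{00}U_{11}+U_{01}U_{10}|=\bigl||U_{00}|^2-|U_{01}|^2\bigr|.\tag{S1}$$
Thus $\tilde U$ has rank one exactly when $U$ is balanced. In that case $\tilde U_{yx}$ is a product of two weights, and the key does not need the endpoint values. This gives the bound $2^w$. ∎

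### 1.3 Proof of Proposition 2

Let $P$ be a prefix with cut matrix $M$. Call a vertex of $P$ *double* if two of its time edges cross the cut, and let $\tau$ be the number of double vertices. Let $X(P)$ consist of $P$, the subdivision vertices of time edges inside $P$, and the subdivision vertices of crossing time edges whose endpoint in $P$ is not double.

For a non-double $u\in P$, write its row of $M$ as $d_u+t_u$. Here $d_u$ records its phase edges, and $t_u$ is the unit vector of its crossing time edge, or zero if it has none. In the cut matrix of $G_{C'}$ at $X(P)$, all rows except the $\tau$ rows of double vertices lie in the span $R$ of the vectors $d_u$ and $t_u$.

Number the variables by layer. Phase edges stay within a layer, and time edges join consecutive layers. So $d_u$ and $t_u$ are the restrictions of a row of $M$ to the even and odd layers, in some order. This gives $\dim R\le2w$.

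The space $R$ is also spanned by rows of $M$ together with the $t_u$. By Lemma S2, at most $2w-2\tau$ of the $t_u$ are nonzero. Hence
$$\rho_{G_{C'}}(X(P))\le\tau+\min(2w,\,3w-2\tau)\le 5w/2 .$$

The sets $X(P)$ are nested, because a non-double vertex stays non-double as $P$ grows. Appending a vertex $v$ adds at most five vertices: $v$, the subdivision vertices of its two time edges, and one subdivision vertex for each neighbour that stops being double. Order these arbitrarily. Every resulting prefix differs from some $X(P)$ in at most two vertices. ∎

## 2 Lower bounds for single-qubit gates

### 2.1 Three qubits across a cut of rank one

Throughout this section, $\xi=-1$ and $U$ is unbalanced. By (S1), $\det\tilde U\neq0$.

**Lemma S3.** *Summing the factors of a cable over its 21 new variables gives $2^{10}(\det\tilde U)^2$ if $x=y$, and zero otherwise.*

*Proof.* Write $|s|=s_0+s_1+s_2$. The nine edges of a box contribute
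$$K(s,t)=(-1)^{|s||t|}\,\tilde U_{t_1s_1}\tilde U_{s_2t_2}.$$
After applying the checks, the sum becomes
$$2^9\sum_t(-1)^{x_1+x_2+t_1+t_2}\,K(x,t)\,K(y+e,t+e).$$
Since $|e|$ is even, the two box signs multiply to $(-1)^{(|x|+|y|)|t|}$. Summing this over $t_0$ gives $2$ if $|x|\equiv|y|\pmod2$, and zero otherwise.

The remaining sums over $t_1$ and $t_2$ separate. Each is a $2\times2$ determinant:
$$\sum_{t_1}(-1)^{t_1}\tilde U_{t_1,x_1}\tilde U_{1-t_1,\,1-y_1}=(-1)^{x_1}\det\tilde U\cdot[x_1=y_1],$$
$$\sum_{t_2}(-1)^{t_2}\tilde U_{x_2,t_2}\tilde U_{1-y_2,\,1-t_2}=(-1)^{x_2}\det\tilde U\cdot[x_2=y_2].$$
The signs cancel against $(-1)^{x_1+x_2}$, and the three conditions together say that $x=y$. ∎

**Lemma S4.** *Suppose a network consists of an ordered list of blocks of idle vertices, with cables running from earlier to later blocks. Suppose each block has $O(1)$ vertices and cable ends. If each boundary between consecutive blocks is crossed by at most $w$ cables and at most one other edge, then the network has an explicit ordering of width $w+O(1)$.*

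*Proof.* Add the near part of each cable to its earlier block and the far part to its later block. List the vertices block by block. At a boundary, the cut matrix is a sum of at most $w+1$ matrices of rank one. Every other prefix differs from such a cut in $O(1)$ vertices. ∎

### 2.2 Proof of Theorem 1

Let $\Lambda$ be the $3w\times3w$ grid. Divide each column into $w$ consecutive triples. For column $i$ and triple $j$, create a block $(i,j)$ containing those three grid vertices, which are idle and unweighted. Keep all edges of $\Lambda$ within columns.

For $i>1$, add three idle *copies* to block $(i,j)$, each joined by an edge to the corresponding grid vertex. Run a cable from the grid vertices of block $(i-1,j)$ to these copies.

Order the blocks lexicographically. A boundary is crossed by at most one cable for each $j$, and by at most one other edge. By Lemma S4, the circuit $C$ of this network has $\operatorname{lrw}(G_C)\le w+c$, where $c$ does not depend on $U$. It has $O(w^2)$ gates.

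For a graph $G$, write $F_G(x)=(-1)^{\sum_{uv\in E(G)}x_ux_v}$, and let $G'=G_{C'}$. The summand of the path sum of $C'$ is a nonzero multiple of $F_{G'}$ times unary weights. None of these weights is on a grid vertex. Summing over the variables inside the expansions restores the gates $U$. By Lemma S3, summing over all other non-grid variables then leaves a nonzero multiple of $F_\Lambda$.

We now use the relation between cut-rank and Schmidt rank [4,5]. Arrange the values of $F_G$ in a matrix whose rows and columns are the assignments to a vertex set $X$ and to its complement. Up to signs on the rows and columns, its rows are $2^{\rho_G(X)}$ distinct characters, with repetitions. Its complex rank is therefore $2^{\rho_G(X)}$.

Summing over a weighted variable multiplies this matrix on the left or on the right by another matrix, which cannot increase its rank. Hence, for every $X\subseteq V(G')$,
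$$\rho_{G'}(X)\ge\rho_\Lambda\bigl(X\cap V(\Lambda)\bigr).$$
Restricting a rank decomposition of $G'$ to the grid vertices gives $\operatorname{rw}(G')\ge\operatorname{rw}(\Lambda)$. Jelínek [19] proved that the $n\times n$ grid has rank-width $n-1$, so $\operatorname{rw}(G')\ge3w-1$.

In particular, every ordering of $G'$ has a prefix of cut-rank at least $3w-1$. That prefix has at least $2^{3w-1}$ signatures modulo two, which gives the bound on the BDD. ∎

### 2.3 Proofs of Theorems 3 and 4(b)

*Proof of Theorem 3.* Divide the qubits of $B$ into $w$ triples. The network starts with $w$ blocks, one for each triple. Each contains three idle vertices forced to zero by checks. Next comes one block for each gate of $B$, in order. The network ends with $w$ further blocks like the first ones.

The block of a gate contains an input copy and an output copy of each triple that the gate touches. There are at most two such triples. The gate is encoded as follows.

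- For a Hadamard gate, join the two copies of its qubit by an edge.
- For every other qubit of these triples, including the qubits of a T or CZ gate, equate its two copies by a check.
- For a T gate, put the weight $e^{\pi\mathrm ix/4}$ on the input copy of its qubit.
- For a CZ gate, join the input copies of its two qubits by an edge.

Each such block computes the matrix entry of its gate, multiplied by a power of $\sqrt2$.

For each triple, run a cable from its initial copy and from each output copy to its next input or final copy. By Lemma S3, the value of the network is $\langle0|B|0\rangle$ times a power of $\sqrt2$ and a power of $\det\tilde U$. At most $w$ cables and no other edges cross a block boundary. Lemma S4 and the circuit of the network complete the proof. ∎

*Proof of Theorem 4(b).* We use Lemma 5 and Eq. (2) of [11]. From a CNF formula with $\nu$ variables and $\operatorname{poly}(\nu)$ clauses, they construct in polynomial time a circuit $B$ on $\nu+O(\log\nu)$ qubits whose amplitude is the fraction of satisfying assignments. It uses Hadamard, NOT, CNOT and Toffoli gates, all of which have exact circuits over $\{\mathrm H,\mathrm T,\mathrm{CZ}\}$.

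If $\mathcal S$ contains an unbalanced gate, add at most two qubits and apply Theorem 3. The resulting width is at most $\nu/3+O(\log\nu)$. An algorithm with base $8-\varepsilon$ would solve $d$-SAT in time $(8-\varepsilon)^{\nu/3}\operatorname{poly}(\nu)$ for every $d$. This contradicts SETH.

Otherwise, order the variables of $B$ by the time at which their segments begin. In any prefix, only the latest variable on each wire can have neighbours outside the prefix. The width is thus at most $\nu+O(\log\nu)$, and base $2-\varepsilon$ contradicts SETH. ∎

## 3 Lower bounds for controlled-phase gates

Fix $r\ge3$. Constants in this section may depend on $r$.

### 3.1 From programs to circuits

**Lemma S5.** *From a program with $\ell$ instructions, one can construct in polynomial time a simple IQP circuit over $\{\mathrm H,\mathrm Z,\mathrm R_\xi,\mathrm{CR}_\xi\}$ with $O(\ell^2)$ gates and an ordering of width at most $w$. Its amplitude is nonzero exactly when the program accepts.*

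*Proof.* Create one vertex for each $\mathsf{add}$ and two for each $\mathsf{forbid}$, in program order. Join the vertex of $\mathsf{add}(a)$ to both vertices of every later $\mathsf{forbid}(b,j)$ with $\langle a,b\rangle=1$. Apart from zero rows and columns, each prefix has a cut matrix with entries $\langle a,b\rangle$. Its binary rank is at most $w$.

Give each vertex $v$ of $\mathsf{forbid}(b,j)$ the weight $(-\xi^{-j})^{x_v}$. Give each $\mathsf{add}$ vertex $u$ the weight $\xi^{-x_u\deg(u)/2}$, noting that its degree is even. The circuit has one qubit per vertex and one $\mathrm{CR}_\xi$ gate per edge. The gates $\mathrm Z$ and $\mathrm R_\xi$ supply the weights.

Fix the bits of the $\mathsf{add}$ vertices. Let $\sigma$ be the value of the state at $b$ when an instruction $\mathsf{forbid}(b,j)$ is reached. Summing over the two vertices of this instruction gives
$$(1-\xi^{\sigma-j})^2=-\xi^{\sigma-j}\,|1-\xi^{\sigma-j}|^2 .$$
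The product of $\xi^\sigma$ over all $\mathsf{forbid}$ instructions is $\prod_u\xi^{x_u\deg(u)/2}$, which cancels the weights of the $\mathsf{add}$ vertices. The amplitude is therefore a nonzero constant times
$$\sum_{\text{choices of bits}}\ \prod_{\mathsf{forbid}(b,j)}|1-\xi^{\sigma-j}|^2 .$$
Every term is nonnegative, and it is positive exactly when its choice of bits is never rejected. ∎

### 3.2 Checking clauses without extra width

Let $A\subseteq\mathbb F_2^w$ be the span of the first three unit vectors $e_1,e_2,e_3$. A *literal* is a condition $z(b)\ne j$ with $b\notin A$. A *clause* is a disjunction of literals.

**Lemma S6.** *From a list of clauses of total size $\ell$, one can construct a program of length $O(2^w+\ell)$ that accepts exactly when some $z\in\Gamma_r(w)$ vanishes on $A$ and satisfies all the clauses.*

*Proof.* Begin with $r-1$ copies of $\mathsf{add}(a)$ for every $a$. The state can now be any $z\in\Gamma_r(w)$. Forbid every nonzero value at every point of $A$.

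From now on, between the operations below, the state has the form
$$z+\Delta+s_1\phi_{a_1}+s_2\phi_{a_2}+s_3\phi_{a_3}.$$
The function $\Delta$ is known when the program is written. We add $\Delta(b)$ to the constant in each $\mathsf{forbid}(b,j)$, and may then ignore $\Delta$. The bit $s_i$ is the content of *slot* $i$, and is zero if the slot is empty. There are three operations.

- *Fill slot $i$.* Execute $\mathsf{add}(a_i)$, where $\langle a_i,e_l\rangle=[l=i]$ for $l=1,2,3$. For any one $b\notin A$, we may also prescribe $\langle a_i,b\rangle$.
- *Test.* The state at $\sum_{i\in I}e_i$ equals $\sum_{i\in I}s_i$. Since $r\ge3$, forbidding $0$, $2$ and $3$ forces this sum to be the integer $1$. Similarly, we can force one slot to hold $0$, or forbid two slots from both holding $1$.
- *Clear slot $i$.* Execute $\mathsf{add}(a_i)$ again, and forbid $0$ and $2$ at $e_i$. The new bit must be $1-s_i$. The two bits together contribute $\phi_{a_i}$, which is absorbed into $\Delta$.

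Consider a clause with literals $z(b_i)\ne j_i$ for $i=1,\dots,d$. We keep a flag $f$ in slot 1. First fill slot 1 with $\langle a_1,b_1\rangle=0$, and require $f=0$. Then, for each $i$ in turn:

1. Fill slot 2 with a bit $p$, choosing $\langle a_2,b_i\rangle=1$. The state at $b_i$ is now $z(b_i)+p$. Forbid the value $j_i$ there.
2. Fill slot 3 with a bit $q$, and forbid $p=q=1$. Clear slot 2.
3. Fill slot 2 with a bit $\bar f$, and require $f+q+\bar f=1$. Clear slots 1 and 3.
4. Fill slot 1 with a new flag $f'$, choosing $\langle a_1,b_{i+1}\rangle=0$ if $i<d$. Require $f'+\bar f=1$, and clear slot 2.

Each round replaces $f$ by $f+q$. At the end, require $f=1$ and clear slot 1.

If these instructions do not reject, then $q=1$ in some round $i$. In that round $p=0$, so $z(b_i)\ne j_i$. Conversely, suppose literal $i_0$ holds. In round $i$, choose $p=[z(b_i)=j_i]$ and $q=[i=i_0]$. All tests can then be passed.

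All slots are empty at the end and $z$ is unchanged, so the clauses can be checked one after another. ∎

### 3.3 Proof of Theorem 5(b)

We first choose $\mathcal B\subseteq\mathbb F_2^w\setminus A$ and $K\subseteq\mathbb Z_r$ so that every map $\mathcal B\to K$ extends to an element of $\Gamma_r(w)$ that vanishes on $A$. Both cases use Lemma S1.

- If $m>1$, take $\mathcal B=\mathbb F_2^w\setminus A$ and $K=\{2^{w-1}x:0\le x<m\}$. Then $|K|=m$. The extensions are sums of the functions $2^{w-1}\delta_c$ with $c\in\mathcal B$.
- If $r=2^k$, then $k\ge2$. Let $\mathcal B$ consist of the indicator vectors of the $k$-element sets $S\subseteq\{4,\dots,w\}$, and take $K=\{0,2^{k-1}\}$. The function $2^{k-1}b^S$ vanishes on $A$ and at all points of $\mathcal B$ except the indicator vector of $S$.

In both cases, (1) gives $|\mathcal B|\log_2|K|=(1-o(1))\log_2N_r(w)$.

Suppose an algorithm runs in time $N_r(w)^{1-\varepsilon}\operatorname{poly}(L)$, where $0<\varepsilon<1$. We encode Boolean variables in groups, as is standard in SETH reductions [20]. Fix $g$ so that
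$$h:=\lfloor g\log_2|K|\rfloor\ge(1-\varepsilon/4)\,g\log_2|K| .$$
Choose a decoding map $\mathbb Z_r^g\to\{0,1\}^h$ that is surjective already on $K^g$. Divide $\mathcal B$ into groups of size $g$, discarding any remainder. A state then encodes $\nu_w=h\lfloor|\mathcal B|/g\rfloor$ bits, and every string of this length is encoded by some state in $\Gamma_r(w)$ that vanishes on $A$. For large $w$,
$$N_r(w)^{1-\varepsilon}\le2^{(1-\varepsilon/2)\nu_w},\qquad\nu_{w+1}\le3\nu_w,\qquad w=o(\nu_w).$$

Take a $d$-CNF formula on $\nu_w$ variables. Each of its clauses depends on the values of $z$ at no more than $gd$ points. For every tuple of values in $\mathbb Z_r$ at these points whose decoding falsifies the clause, write a clause that excludes this tuple.

Lemmas S5 and S6 now give a circuit of width at most $w$, with $2^{O(w)}\operatorname{poly}(\nu_w)=2^{o(\nu_w)}$ gates. Its amplitude is nonzero exactly when the formula is satisfiable.

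For a formula on $\nu$ variables, take the largest $w$ with $\nu_w\le\nu$. Then $\nu_w\ge\nu/3$ for large $\nu$. Enumerating the other $\nu-\nu_w$ variables gives total time
$$2^{\nu-\nu_w}\,2^{(1-\varepsilon/2)\nu_w+o(\nu)}\le2^{(1-\varepsilon/6)\nu+o(\nu)}.$$
The saving does not depend on $d$, which contradicts SETH. ∎

## 4 Proof of Theorem 6

A node at a given level is determined by a signature and a constant in $\mathbb Z_r$. The upper bound therefore follows from Lemma S1.

For the lower bound, set
$$h=\lceil\log_2N_r(w)\rceil,\qquad s=2\cdot4^wh,\qquad J=2s+4r .$$
The graph has $J$ blocks. Block $i$ contains vertices $u_{i,a}$ and $v_{i,a}$ for every nonzero $a\in\mathbb F_2^w$. Join $u_{i,a}$ to $v_{j,b}$ exactly when $i\le j$ and $\langle a,b\rangle=1$. Since $h=O(2^w)$, there are $O(16^w)$ vertices.

List the blocks in order, with the $u$-vertices first in each block. Apart from zero rows and columns, each prefix has a cut matrix with entries $\langle a,b\rangle$. Hence $\operatorname{lrw}(G)\le w$.

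Each block is connected. Indeed, any two nonzero vectors have inner product one with some common vector, and no vertex of a block is isolated in it.

Now take any ordering. Let $P$ be its first half and $Q$ its second half. We show that this cut has at least $N_r(w)$ signatures. A block that meets both $P$ and $Q$ contains a crossing edge $u_{i,a}v_{i,b}$. Choose one such edge for each of these blocks. The *type* of the block consists of $a$, $b$ and the side containing $u_{i,a}$. There are fewer than $2\cdot4^w$ types.

Suppose $h$ blocks have the same type. Their chosen edges form the diagonal of an $h\times h$ unitriangular submatrix of the cut matrix. This submatrix is invertible modulo $r$, so there are at least $2^h\ge N_r(w)$ signatures.

Otherwise, fewer than $s$ blocks meet both sides. Each side meets at least $J/2=s+2r$ blocks, so each side contains at least $2r$ whole blocks. Fix one whole block in $Q$. At least $r$ whole blocks in $P$ have smaller indices than it, or at least $r$ have larger indices.

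In the first case, compare the $u$-vertices of those $r$ blocks with the $v$-vertices of the fixed block. In the second case, exchange the roles of $u$ and $v$. Either way, the cut matrix contains the matrix $(\phi_a(b))_{a,b\ne0}$ with each row repeated $r$ times. Sums of subsets of these rows give every element of $\Gamma_r(w)$, so there are again at least $N_r(w)$ signatures. ∎
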